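# Local Maxima, Holes and Conditional Hardness for Nearly Spherical Piecewise-Convex Maximization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $D\subset\mathbb R^n$ be a box, with $n$ fixed, and consider the problem

$$\text{maximize}\quad F(x)=\min_{1\le j\le m}\big\{\langle A_j(x-a_j),x-a_j\rangle+c_j\big\},\quad\text{subject to } x\in D.\tag{PCMP}$$

If every $A_j$ is the identity, then $F$ has $O(m^{\lceil n/2\rceil})$ local maxima, and (PCMP) is solved in $O(m\log m+m^{\lceil n/2\rceil})$ operations. We allow $\|A_j-I\|\le\delta$, for an arbitrarily small fixed $\delta>0$, and prove three results:

1. the largest possible number of local maxima of $F$ in $\mathbb R^n$ is exactly $\binom{m-1}{n}$, which is also the largest number of strict local maxima for arbitrary convex pieces;
2. for $n\ge3$, a union of $m$ ellipsoids, each nearly a unit ball, can have $\Omega(m^{\,n-\sqrt{2n}})$ holes;
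3. for $n\ge5$, under the Strong Exponential Time Hypothesis, (PCMP) cannot be solved in time $O(m^{\,n-\sqrt{2n}-1/2})$, even when all $c_j=0$.

The last two results come from a construction that represents arbitrary quadratic inequalities in $h$ bounded integer variables by nearly spherical pieces in dimension $h+O(\sqrt h)$.

**Key-words:** piecewise convex function, global optimality, power diagram, union of ellipsoids, upper bound theorem, fine-grained complexity

## 1. INTRODUCTION

Tsevendorj [Tse00] gave global optimality conditions for maximizing a minimum $F$ of convex functions. They express that the domain is contained in the Lebesgue set $\{F\le F(z)\}$, a union of convex sets. His report illustrates them on an example with circles. It then turns to an example with ellipses, which it finds hard and solves by enumerating intersection points. Later work developed local methods [GGM18] and methods based on spheres [TF16].

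Spherical pieces are indeed easier than general ones. Our purpose is to determine whether this advantage extends to pieces that are nearly spherical, and the answer is negative. With a common Hessian, the number of local maxima, the number of holes of a Lebesgue set and the running time all have exponent at most $\lceil n/2\rceil$ in $m$, for $n\ge3$. With Hessians within any fixed $\delta>0$ of each other, all three exponents are $(1-o(1))n$ as $n\to\infty$. The statement on running time is conditional on the Strong Exponential Time Hypothesis.

The paper is arranged as follows. Section 2 recalls what is known and counts local maxima. Section 3 contains the main construction and counts holes. Section 4 applies the construction to the test of global optimality.

## 2. SPHERICAL PROBLEM AND LOCAL MAXIMA

Write $f_j$ for the pieces of $F$ in (PCMP), where the $A_j$ are symmetric and positive definite. For $0<\delta<1$, we call $F$ *$\delta$-spherical* if $\|A_j-I\|\le\delta$ in operator norm for all $j$. We call it *unweighted* if all $c_j=0$. A *hole at level $\alpha$* is a bounded connected component of $\{F>\alpha\}$. Every hole contains a local maximum. Implied constants depend only on $n$ and $\delta$, unless stated otherwise.

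The closest earlier results are the following.

- Spherical pieces define a power diagram [Aur87], which is governed by the upper bound theorem [McM70]. Edelsbrunner and Pach [EP24] showed that $m$ congruent balls can have $\Theta(m^{\lceil n/2\rceil})$ holes.
- A union of $m$ arbitrary convex sets can have $\Theta(m^n)$ holes, and no more [Kov88]. Aronov, Cheong, Dobbins and Goaoc [ACDG17] attained $\Theta(m^3)$ in $\mathbb R^3$ with translates of one convex set.
- Round objects of bounded algebraic complexity, such as $\delta$-spherical ellipsoids, have unions of complexity $O(m^{2+\varepsilon})$ in $\mathbb R^3$ and $O(m^{3+\varepsilon})$ in $\mathbb R^4$ [AEKS06].
- Anisotropic Voronoi diagrams can have complexity $\Omega(m^n)$ [LS03]. Adding a large multiple of $|x|^2$ to all pieces makes them nearly spherical, up to a common factor, without changing the diagram. It does not preserve local maxima or holes, however.

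We first record the upper bounds. They follow from standard lifting and nerve arguments.

**PROPOSITION 2.1.**

1. *If the $A_j$ lie in an affine space of dimension $r$, then $F$ has $O(m^{\lfloor(n+r+1)/2\rfloor})$ local maxima, all strict.*
2. *If the $A_j$ are all equal, then (PCMP) is solved in $O(m\log m+m^{\lceil n/2\rceil})$ arithmetic operations.*
3. *A minimum of $m$ arbitrary convex functions $\mathbb R^n\to\mathbb R$ has at most $\binom{m-1}{n}$ strict local maxima.*

*Proof.* 1. There are quadratic forms $Q_0,\dots,Q_r$ such that each $f_j-Q_0$ is an affine function $\ell_j$ of $(x,Q_1(x),\dots,Q_r(x))$. Every set of active indices is therefore the set of tight constraints of a face of the polyhedron $\{t\le\ell_j \text{ for all } j\}\subset\mathbb R^{n+r+1}$. By [McM70], there are $O(m^{\lfloor(n+r+1)/2\rfloor})$ faces.

At a local maximum $z$ with active set $J$, the origin lies in the convex hull of the gradients $\nabla f_j(z)$, $j\in J$. So $z$ is the unique minimizer of $\max_{j\in J}f_j$, and $J$ determines $z$. Finally, a local maximum that is not strict is a limit of other local maxima, which finiteness excludes.

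2. The optimal value is the maximum of the convex function $t+Q_0(x)$ over $\{(x,t): x\in D,\ t\le\ell_j(x)\text{ for all }j\}$. It is attained at a vertex, and the vertices are computed in the stated time [Cha93].

3. Let $U_t=\{F<t\}$, and let $N_t$ be the nerve of the open convex sets $\{f_j<t\}$. We use reduced homology over $\mathbb Z/2$. By the persistent nerve lemma [CO08], $U_t$ and $N_t$ have isomorphic homology, compatibly with the inclusions for $t<t'$.

Take $k$ strict local maxima of value $t$. Small spheres around them are cycles in $U_t$. They are independent, because they are independent in the complement of the $k$ points. They bound in $U_{t'}$ for every $t'>t$. Hence the kernel of $\tilde H_{n-1}(N_t)\to\tilde H_{n-1}(N_{t'})$ has dimension at least $k$. The space of $(n-1)$-boundaries of the nerve thus gains at least $k$ dimensions between $t$ and $t'$. For the full simplex on $m$ vertices, this space has dimension $\binom{m-1}{n}$. Summing over the values $t$ gives the bound. ■

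Call a compact set $\Omega$ a *trap* of a continuous function $G$ if $\max_\Omega G>\max_{\partial\Omega}G$. A trap contains a local maximum, and it remains a trap under small uniform perturbations of $G$. Distinct strict local maxima lie in disjoint traps.

**LEMMA 2.1.** *Let $G$ and $g$ be continuous on $\mathbb R^d$, and let $\Omega$ be a trap of $G$. For every large $K$, and then every large $\tau$, the set $\Omega\times[-\tau,\tau]$ is a trap of*

$$H(\xi,t)=\min\{G(\xi)+2t,\ g(\xi)-(K-2)t\}.$$

*Proof.* We have $\max_tH(\xi,t)=G(\xi)+\frac2K(g(\xi)-G(\xi))$, and $\Omega$ is a trap of this function for large $K$. Moreover, $H\to-\infty$ uniformly on $\Omega$ as $|t|\to\infty$. ■

**THEOREM 2.1.** *Let $n\ge1$ and $0<\delta<1$.*

1. *For every $m$, the largest number of local maxima of a $\delta$-spherical function with $m$ pieces on $\mathbb R^n$ is $\binom{m-1}{n}$.*
2. *If the $A_j$ must also lie in an affine space of dimension $r$, where $0\le r\le n-1$, this number is $\Theta(m^{\lfloor(n+r+1)/2\rfloor})$.*

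*Proof.* The upper bounds are in Proposition 2.1.

1. We construct, by induction on the dimension $d$, quadratics $g_1,\dots,g_m$ whose matrices are at distance less than $\delta$ from $I$. They will have the property that each $G_j=\min_{i\le j}g_i$ has at least $\binom{j-1}{d}$ local maxima. For $d=1$, take $g_j=(x-j)^2$.

Given such a family on $\mathbb R^d$, put $y_j=\varepsilon^{-3j}$ and

$$f_j(x,y)=y^2-Ky_j(y-y_j)+(\varepsilon y)^2\,g_j\big(x/(\varepsilon y)\big).$$

This is a quadratic polynomial on $\mathbb R^{d+1}$. For small $\varepsilon$, its matrix is at distance less than $\delta$ from $I$.

Fix $j\ge2$ and substitute $x=\varepsilon y_j\xi$ and $y=y_j(1+\varepsilon^2t)$. As $\varepsilon\to0$, uniformly on compact sets,

$$\frac{f_i-y_j^2}{(\varepsilon y_j)^2}\longrightarrow\begin{cases}g_i(\xi)+2t,&i<j,\\ g_j(\xi)-(K-2)t,&i=j,\\ +\infty,&i>j.\end{cases}$$

Apply Lemma 2.1 to $G_{j-1}$ and $g_j$, choosing first $K$, then $\tau$, then $\varepsilon$. For every $k\ge j$, the function $\min_{i\le k}f_i$ has $\binom{j-2}{d}$ disjoint traps, on which $y/y_j$ is close to $1$. Traps for different $j$ are disjoint, and $\sum_{j=2}^k\binom{j-2}{d}=\binom{k-1}{d+1}$.

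2. By [EP24], some spherical function on $\mathbb R^{n-r}$ with $O(M)$ pieces has $\Omega(M^{\lceil(n-r)/2\rceil})$ local maxima. We repeat the following step $r$ times. Replace each piece $g_i(x)$ by $g_i(x)+y^2$, and add the pieces

$$|x|^2+y^2-Ky_k(y-y_k)+\delta(y-y_k)^2,\qquad y_k=\Lambda^k,\quad k=1,\dots,M.$$

Substitute $y=y_k+t/y_k$ and subtract $y_k^2$. As $\Lambda\to\infty$, the old pieces tend to $g_i(x)+2t$ and the $k$-th new piece tends to $|x|^2-(K-2)t$. The other new pieces tend to $+\infty$. By Lemma 2.1, the number of local maxima is multiplied by at least $M$.

Each step adds one dimension and one matrix parameter. The final exponent is $r+\lceil(n-r)/2\rceil=\lfloor(n+r+1)/2\rfloor$. ■

*Remark.* These local maxima lie at very different levels, and the construction leaves few holes at any one level. A global optimality test concerns a single level, so it calls for a different construction.

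## 3. NEARLY SPHERICAL MAXIMIZATION PROBLEM

Put $[M]=\{1,\dots,M\}$ and

$$\omega(n)=\min\{w\in\mathbb N: w(w+1)/2\ge n\},\qquad\text{so that}\quad \omega(n)<\sqrt{2n}+\tfrac12 .$$

We shall start from a problem in integer variables and exchange them, in batches, for continuous ones.

A *system* $S$ of type $(d,h)$ consists of three things: finitely many *pieces* $g_i(x,\theta)$, which are polynomials of degree at most two in $(x,\theta)\in\mathbb R^d\times\mathbb R^h$; a box $D=\prod_j[-R_j,R_j]\subset\mathbb R^d$; and a *margin* $\gamma\in(0,1]$. Set

$$\begin{aligned}S^+&=\{(x,\theta)\in\tfrac12D\times[M]^h:\ g_i(x,\theta)\ge\gamma\text{ for all }i\},\\ S^-&=\{(x,\theta)\in D\times[M]^h:\ g_i(x,\theta)\ge-\gamma\text{ for all }i\}.\end{aligned}$$

We use the following terms.

- $S$ *encodes* a finite set $X$ if there is a locally constant map $\varphi:S^-\to X$ with $\varphi(S^+)=X$.
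- $\operatorname{ecc}(S)=\max_i\|A_i-I\|$, where $A_i$ is the symmetric matrix of the terms of $g_i$ of degree two in $x$.
- A variable $x_j$ is *flat* if, in every $g_i-|x|^2$, it occurs in no monomial of degree two.
- $S$ has *size at most $T$*, where $T\ge2$, if $T$ bounds $M$, $1/\gamma$, all $R_j$ and $1/R_j$, and the absolute values of all coefficients.

All dimensions below are at most $n$. The letter $C$ denotes constants that may change from one occurrence to the next.

**LEMMA 3.1.** *Let $S$ have size at most $T$, and let $R\ge T$. Add the $2d$ pieces*

$$|x|^2+2T(dR^2+2)(R_j\pm x_j)-dR^2-1 .$$

*Then all pieces are at least $\gamma$ on $S^+$. Every point of $[-R,R]^d\times[M]^h$ at which all pieces are at least $-\gamma$ belongs to $S^-$.*

*Proof.* On $\frac12D$ we have $R_j\pm x_j\ge1/(2T)$, so the new pieces are at least $1$. On $[-R,R]^d\setminus D$, one of them is less than $-1$. ■

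The next lemma exchanges $p$ integer variables for $p+1$ continuous ones.

**LEMMA 3.2.** *Let $S$ be a system of type $(d,h)$ and size at most $T$ that encodes $X$ and has $\lambda$ flat variables. Let $1\le p\le\min\{\lambda,h\}$. Then $X$ is encoded by a system $\hat S$ of type $(d+p+1,\,h-p)$, with continuous variables $(x,y)\in\mathbb R^d\times\mathbb R^{p+1}$ and box $\hat D$, such that:*

1. *$\hat S$ has $\Theta(M)$ more pieces than $S$, size at most $T^C$, and at least $\lambda+1$ flat variables.*
2. *$\hat S^-\subset\frac12\hat D\times[M]^{h-p}$.*
3. *$\operatorname{ecc}(\hat S)\le(p+2)\operatorname{ecc}(S)+1/T$.*
4. *Apart from its terms of degree two in $(x,y)$, each piece has coefficients within $1/T$ of those of a linear form $\langle e,y\rangle$ with $|e|^2=\frac{p+1}{p+2}$.*
5. *Suppose that $\operatorname{ecc}(S)=0$ and that no piece of $S$ depends on the integer variables. Then no piece of $\hat S$ depends on them, and the matrices $\hat A_i-I$ span a space of dimension at most $p$. For $p=1$, these matrices are zero.*

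The idea is to arrange $p+1$ families of balls that together touch one further ball at $M^p$ points. We tilt the families so that a few fixed quadratic polynomials $W_l$ act as local coordinates at all these contact points at once. Written in terms of the $W_l$, one copy of the old pieces reproduces the old system at every contact point.

*Proof.* **Step 1: the pieces.** Put

$$q=p+2,\qquad N=6p^2M+1,\qquad \rho=dT,\qquad R=36qN\rho .$$

Note that $|x|\le\rho$ on $D$. Add the pieces of Lemma 3.1 for this $R$. Write $x=(v,x')$, where $v\in\mathbb R^p$ consists of flat variables, and $\theta=(k,\theta')$ with $k\in[M]^p$. Every piece then has the form

$$g_i=|x|^2+\langle b_i,v\rangle+\psi_i(x',k,\theta').$$

Choose $e_0,\dots,e_p\in\mathbb R^p$ such that $v\mapsto(\langle e_l,v\rangle)_{l}$ is an isometry onto the hyperplane of $\mathbb R^{p+1}$ with coordinate sum zero. From now on, $v_l$ means $\langle e_l,v\rangle$. Thus

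$$\sum_{l=0}^pv_l=0,\qquad\sum_{l=0}^pv_l^2=|v|^2,\qquad\sum_{l=0}^p v_le_l=v .$$

Define $y_0,\dots,y_{p+1}$ from $y\in\mathbb R^{p+1}$ in the same way. The vectors defining them have squared length $\frac{p+1}{p+2}$, and $y_0,\dots,y_p$ are coordinates on $\mathbb R^{p+1}$.

Let $Z_0=\{-pM,\dots,-1\}$ and $Z_1=\dots=Z_p=[M]$. For $k\in[M]^p$, put $k_0=-(k_1+\dots+k_p)\in Z_0$. Let $v(k)$ be the vector with $v_l=k_l$ for all $l$. Then $|v(k)|\le2pM$.

With a small $s>0$ to be chosen below, set

$$\eta=3N\rho s,\qquad\varepsilon=\frac{\gamma s^2}{4q},\qquad\beta_{il}=\langle b_i,e_l\rangle,\qquad\mu_{il}=1+2s\beta_{il},$$

$$W_l=\frac{y_l+|x|^2}{q}-v_l^2-\frac{v_l}{2}\qquad(0\le l\le p).$$

We use three kinds of polynomials in $(x,y,\theta')$:

$$U_{l,a}=W_l+(v_l-a)^2+\tfrac12(v_l-a),\qquad a\in Z_l,\tag{1}$$

$$V_{l,a}=W_l+(v_l-a)(v_l-a')+\eta,\qquad a<a'\text{ consecutive in }Z_l\cup\{-N,N\},\tag{2}$$

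$$G_i=|x'|^2-\sum_{l=0}^p\mu_{il}W_l+s^2\psi_i\big(x'/s,\,(v_1,\dots,v_p),\,\theta'\big).\tag{3}$$

They are considered on the box

$$B=\{v\in[-6pM,6pM]^p,\quad x'\in[-sR,sR]^{d-p},\quad y\in[-Y,Y]^{p+1}\}.$$

Here $Y\le T^C$ is chosen so that $|y|\le Y/2$ whenever $|v|\le N$, $|x'|\le d$ and all $|W_l|\le1$.

**Step 2: the basic identity.** Given $k\in[M]^p$, introduce

$$u=v-v(k),\qquad\xi=(u,x')/s,\qquad\alpha_l=U_{l,k_l}.$$

Then $W_l=\alpha_l-u_l^2-u_l/2$. We also have $\sum_l\mu_{il}u_l=2s\langle b_i,u\rangle$. Substitution in (3) gives

$$G_i=s^2g_i(\xi,k,\theta')-\sum_l\mu_{il}\alpha_l+E_i,\tag{4}$$

where

$$E_i=2s\sum_l\beta_{il}u_l^2+s^2\Big[\psi_i\big(x'/s,(v_1,\dots,v_p),\theta'\big)-\psi_i\big(x'/s,k,\theta'\big)\Big].$$

If $\xi\in[-R,R]^d$ and $\theta'\in[M]^{h-p}$, then $|E_i|\le s^3T^C$. This $C$ does not depend on $s$. Hence we can take for $s$ a fixed negative power of $T$ such that

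$$Rs<\tfrac14,\qquad\tfrac12\le\mu_{il}\le\tfrac32,\qquad|E_i|\le\varepsilon\ \text{ for such }\xi,\theta',\tag{5}$$

$$\varepsilon+|x'|^2+s^2\big|\psi_i\big(x'/s,(v_1,\dots,v_p),\theta'\big)\big|\le\eta\quad\text{on }B\times[M]^{h-p}.\tag{6}$$

For (6), note that the left side is at most $s^2T^C$, whereas $\eta\ge s$.

**Step 3: every point of $S^+$ is reproduced.** Let $(\xi,k,\theta')\in S^+$. Put $x=(v(k),0)+s\xi$, and choose $y$ so that $\alpha_l=\varepsilon$ for all $l$. Then $|u_l|\le\rho s<1/4$ and $|W_l|\le1$, so $(x,y)\in\frac12B$. We claim that all polynomials (1)–(3) are at least $\varepsilon$ there.

For (1), let $j=k_l-a$ be a nonzero integer. Then

$$U_{l,a}-U_{l,k_l}=j^2+j/2+2ju_l\ge0 .$$

For (2), the product $(v_l-a)(v_l-a')$ is negative only if $a<v_l<a'$. In that case $k_l\in\{a,a'\}$, and the product is at least $-2N|u_l|$. Since $W_l\ge\varepsilon-|u_l|$, we get

$$V_{l,a}\ge\varepsilon-(2N+1)\rho s+\eta\ge\varepsilon .$$

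For (3), identity (4) and $\gamma s^2=4q\varepsilon$ give

$$G_i\ge4q\varepsilon-\tfrac32q\varepsilon-\varepsilon\ge\varepsilon .$$

**Step 4: every nearly feasible point comes from $S^-$.** Suppose that all polynomials (1)–(3) are at least $-\varepsilon$ at a point of $B\times[M]^{h-p}$. Let $t_l$ be the distance from $v_l$ to $Z_l$.

As $|v_l|\le N-1$, there are consecutive elements $a<a'$ of $Z_l\cup\{\pm N\}$ with $a\le v_l\le a'$. One factor of $(v_l-a)(v_l-a')$ has absolute value $t_l$, and the other has absolute value at least $1/2$. So (2), together with $\varepsilon\le\eta$, gives

$$W_l+2\eta\ge t_l/2\ge0 .$$

On the other hand, (3) and (6) give $\sum_l\mu_{il}W_l\le\eta$. Therefore $\sum_l\mu_{il}(W_l+2\eta)\le3q\eta$, and so

$$|W_l|\le6q\eta\le1,\qquad\sum_lt_l\le12q\eta=Rs<\tfrac14 .$$

Let $k_l\in Z_l$ be nearest to $v_l$. Since $\sum_lv_l=0$, the integer $\sum_lk_l$ has absolute value less than $1/4$, and hence is zero. So $(k_0,\dots,k_p)$ is the tuple associated with $k=(k_1,\dots,k_p)\in[M]^p$. Moreover $|u|\le\sum_l t_l\le Rs$, which gives $\xi\in[-R,R]^d$.

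Now (4), (5) and $\alpha_l\ge-\varepsilon$ yield

$$s^2g_i(\xi,k,\theta')\ge-\varepsilon-\tfrac32q\varepsilon-\varepsilon\ge-\gamma s^2 .$$

By Lemma 3.1, $(\xi,k,\theta')\in S^-$. In particular $|\xi|\le\rho$, so $(x,y)\in\frac12B$.

On the set of points considered in this step, $k$ is locally constant and $\xi$ is continuous. Hence $\varphi(\xi,k,\theta')$ is locally constant on this set. By Step 3, it takes every value in $X$ at a point of $\frac12B\times[M]^{h-p}$ where all polynomials (1)–(3) are at least $\varepsilon$.

**Step 5: making the pieces round.** Multiplied by $q$, each polynomial (1) or (2) equals $|x|^2+y_l$ plus an affine function of $v$. Using $\sum_{l=0}^{p+1}y_l=0$ and $\sum_l\beta_{il}=0$, we also find

$$qG_i=|x|^2+y_{p+1}-2s\sum_l\beta_{il}\Big(y_l-qv_l^2-\frac q2v_l\Big)+qs^2\psi_i\big(x'/s,(v_1,\dots,v_p),\theta'\big).\tag{7}$$

For each polynomial $P$ among (1)–(3), define a piece of $\hat S$ by

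$$\hat P(x,y,\theta')=q\sigma^2P(x/\sigma,\,y/\sigma^2,\,\theta')+|y|^2 .$$

Let $\hat D$ be the image of $B$ under $(x,y)\mapsto(\sigma x,\sigma^2y)$, and let the margin be $\hat\gamma=q\sigma^2\varepsilon/2$. We have

$$\hat P(\sigma x,\sigma^2y,\theta')=\sigma^2\big(qP(x,y,\theta')+\sigma^2|y|^2\big).$$

Take for $\sigma$ a fixed negative power of $T$ such that $\sigma^2|y|^2\le q\varepsilon/2$ on $B$. Then, at corresponding points, $P\ge\varepsilon$ implies $\hat P\ge\hat\gamma$, and $\hat P\ge-\hat\gamma$ implies $P\ge-\varepsilon$. By Steps 3 and 4, $\hat S$ encodes $X$ and satisfies assertion 2.

The $p+1$ coordinates of $y$ are flat, and so are the $\lambda-p$ flat variables in $x'$. All parameters lie between fixed powers of $T$. This proves assertion 1.

The rescaling does not change the terms of degree two in $x$, nor the terms linear in $y$. Every other coefficient of $qP$ is multiplied by $\sigma$ or $\sigma^2$. By (7), the matrix of $\hat G_i$, minus $I$, is $q$ times the old deviation on the $x'$ block, plus a matrix of norm at most $sT^C$. Taking $s$, and then $\sigma$, to be sufficiently small powers of $T$ gives assertions 3 and 4.

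Under the hypothesis of assertion 5, each $\psi_i$ is an affine function of $x'$ alone. The deviation is then zero for (1) and (2), and equals $2qs\sum_l\beta_{il}e_le_l^\top$ for (3). As $\sum_l\beta_{il}=0$, these matrices span at most $p$ dimensions. For $p=1$ they vanish, because $e_0=-e_1$. ■

**LEMMA 3.3.** *Suppose that a system of type $(n,0)$ encoding $X$ is obtained by one or more applications of Lemma 3.2 to a system of eccentricity $0$ and size at most $T$. Suppose that $T$ exceeds a suitable constant depending on $n$ and $\delta$, and that the size bounds used in the successive applications are at least $T$. Then there are an unweighted $\delta$-spherical function $F$ with the same number of pieces and a box $D$ centred at $0$ such that:*

1. *$\{x\in D:F(x)>1\}$ is a union of holes at level $1$, and it has a locally constant map onto $X$;*
2. *$\max_DF<1-T^{-C}$ if $X=\emptyset$, and $\max_{D/2}F\ge1+T^{-C}$ otherwise.*

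*The matrices of $F$ are positive multiples of those of the system.*

*Proof.* There are at most $n$ applications, so the final eccentricity is $O(1/T)$. By assertion 4 of Lemma 3.2, each piece can be written as

$$g_i(z)=\langle A_i(z-z_i),z-z_i\rangle-\kappa_i,\qquad\kappa_i=\kappa+O(1/T),\qquad\kappa=\frac{p+1}{4(p+2)},$$

where $p$ is the size of the last batch. Put $f_i(x)=1+g_i(\sqrt\kappa\,x)/\kappa_i$, and rescale the box accordingly. These pieces are unweighted, and their matrices are $(\kappa/\kappa_i)A_i=I+O(1/T)$.

Up to this rescaling, $\{x\in D:F(x)>1\}$ contains $S^+$ and is contained in $S^-\subset\frac12D$. It is therefore open and closed in $\{F>1\}$, which proves assertion 1. Assertion 2 follows from the margin and from $0<\kappa_i\le1$. ■

We can now prove the main result.

**THEOREM 3.1.** *Fix $n\ge3$ and $0<\delta<1$, and put $h=n-\omega(n)$. Let $P_1,\dots,P_k$ be arbitrary polynomials of degree at most two in $h$ variables with integer coefficients. Let $T\ge2$ bound $M$ and the absolute values of these coefficients, and set*

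$$X=\{\theta\in[M]^h:\ P_i(\theta)>0\text{ for all }i\}.$$

*There are an unweighted $\delta$-spherical function $F$ on $\mathbb R^n$ with $m=k+\Theta(M)$ pieces and a box $D$ that satisfy both assertions of Lemma 3.3. The sides of $D$ lie between $T^{-C}$ and $T^C$, and the centres $a_j$ are bounded. All data can be computed to $O(\log T)$ bits in time $m(\log T)^{O(1)}$.*

*Proof.* Let $L$ be the least integer with $L(L+1)/2\ge h$. Write $\omega=\omega(n)$. Since $h\le\omega(\omega-1)/2$, we have $L\le\omega-1$. Put $d=\omega-L\ge1$.

Start from the system of type $(d,h)$ with

$$g_i=|x|^2+P_i(\theta)-\tfrac12,\qquad D=\big[-\tfrac1{2d},\tfrac1{2d}\big]^d,\qquad\gamma=\tfrac18 .$$

On $S^-$ we have $P_i(\theta)\ge1/8$ for all $i$. For $\theta\in X$ we have $(0,\theta)\in S^+$. So the system encodes $X$, through $\varphi=\theta$. Its eccentricity is $0$, and all $d$ continuous variables are flat.

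Enlarge $T$ by a constant factor as needed. Apply Lemma 3.2 with $p=1,2,\dots,L-1$, and finally with $p=h-L(L-1)/2$, which lies in $[1,L]$. At least $j$ variables are flat before the $j$-th application, so each application is allowed. The result has type $(d+h+L,\,0)=(n,0)$, and Lemma 3.3 applies.

Each coefficient is obtained by a bounded number of arithmetic operations from the input and from fixed algebraic constants. All intermediate values, and the reciprocals of all divisors, are at most $T^C$. This gives the claim on computation. ■

**THEOREM 3.2.** *Fix $n\ge3$ and $0<\delta<1$. Consider unions of $m$ ellipsoids $\{x\in\mathbb R^n:\langle A_j(x-a_j),x-a_j\rangle\le1\}$ with $\|A_j-I\|\le\delta$.*

1. *Such a union can have $\Omega(m^{\,n-\omega(n)+1})$ holes.*
2. *Let $1\le r\le(n-1)/2$, and require the $A_j$ to span a linear space of dimension at most $r+1$. Then the largest number of holes is $\Omega(m^{\lfloor(n+r)/2\rfloor})$ and $O(m^{\lfloor(n+r+1)/2\rfloor})$. In particular, it is $\Theta(m^{(n+r)/2})$ when $n+r$ is even.*

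*Proof.* We use a different initial system of type $(d,h)$. Its box is given by $|x_1|\le2M$ and $|x_j|\le1/(8d)$ for $j\ge2$. Its margin is $1/16$, and its pieces are

$$\sum_{j\ge2}x_j^2+(x_1-a)(x_1-a-1)+\tfrac1{16},\qquad a=-2M,\dots,2M-1 .$$

If $x_1$ is half an odd integer, some piece is less than $-1/16$. Hence the integer nearest to $x_1$ is locally constant on $S^-$. Also, $S^+$ contains $((i,0,\dots,0),\theta)$ for all $i\in[M]$ and $\theta\in[M]^h$. Clipping the nearest integer to $[M]$ and recording $\theta$, we see that the system encodes $[M]^{h+1}$. It has eccentricity $0$ and does not depend on $\theta$.

1. Proceed from this system as in Theorem 3.1. We obtain $O(M)$ ellipsoids with at least $M^{n-\omega(n)+1}$ holes.

2. Put $d'=n-r-1\ge r$. Start with $d\in\{1,2\}$ of the same parity as $d'$, and with $h=(d'-d)/2+r$. Apply Lemma 3.2 with $p=1$ a total of $(d'-d)/2$ times. By assertion 5 of that lemma, we reach dimension $d'$ with eccentricity $0$ and all variables flat.

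Apply the lemma once more with $p=r$, and then apply Lemma 3.3. The matrices span at most $r+1$ dimensions. The number of holes is at least $M^{h+1}$, where $h+1=\lceil d'/2\rceil+r=\lfloor(n+r)/2\rfloor$.

For the upper bound, multiply each $f_j-1$ by a positive constant so that all matrices have the same trace. The union does not change, and the matrices now lie in an affine space of dimension $r$. Proposition 2.1 applies. ■

**EXAMPLE 3.1.** In $\mathbb R^6$, a union of $m$ balls has $O(m^3)$ holes. With $r=2$, nearly unit ellipsoids have $\Theta(m^4)$ holes in the worst case. Taking $r=\lfloor(n-1)/2\rfloor$ shows that the exponent $\lceil n/2\rceil$ is exceeded in every dimension $n\ge6$.

## 4. AN APPLICATION TO THE GLOBAL OPTIMALITY TEST

A point $z\in D$ solves (PCMP) exactly when the inclusion

$$D\subset\{x:F(x)\le\alpha\}\tag{COV}$$

holds for $\alpha=F(z)$. We study the cost of deciding (COV) for a given $\alpha$.

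For arbitrary quadratic pieces, $O(m^{n+1})$ arithmetic operations suffice [BPR96]. For spherical pieces, the exponent is at most $\lceil n/2\rceil$ when $n\ge3$, by Proposition 2.1. A classical conditional lower bound concerns very thin pieces: covering a rectangle by strips is 3SUM-hard [GO95].

The Strong Exponential Time Hypothesis (SETH) [IP01] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$. The following encoding uses Chinese remainders, in the spirit of Stockmeyer and Meyer [SM73].

**LEMMA 4.1.** *Fix integers $h\ge1$ and $u\ge k\ge1$. From a $k$-CNF formula on $N$ variables, one can compute an integer $M=\Theta(2^{N/h})$ and a list of $O(M^{1+k/u})$ hyperplanes $\langle c,\theta\rangle=t$ with the following property: the formula is satisfiable if and only if some point of $[M]^h$ lies on none of them.*

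*The coefficients are integers of size $O(M^2)$, and the time is $M^{1+k/u}N^{O(1)}$. Here the constants depend on $h$, $k$ and $u$.*

*Proof.* Split the variables into $hu$ blocks $(a,j)\in[h]\times[u]$, each with at most $b=\lceil N/(hu)\rceil$ variables. By Bertrand's postulate, we can choose distinct primes $\pi_{a,j}$ between $2^b$ and $2^{b+hu}$. Let $M=\max_a\prod_j\pi_{a,j}$.

A point $\theta\in[M]^h$ defines an assignment: block $(a,j)$ takes its values from the lowest bits of $\theta_a\bmod\pi_{a,j}$. By the Chinese remainder theorem, every assignment arises in this way.

For each set $J$ of $k$ blocks, let $\Pi=\prod_{(a,j)\in J}\pi_{a,j}$, so that $\Pi=O(M^{k/u})$. For each $a\in[h]$, choose $c_a\in[0,\Pi)$ congruent to $1$ modulo the primes of $J$ with first index $a$, and congruent to $0$ modulo the other primes of $J$. Then

$$\langle c,\theta\rangle\equiv\theta_a\pmod{\pi_{a,j}}\qquad\text{for all }(a,j)\in J .$$

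So the integer $t=\langle c,\theta\rangle\in[0,h\Pi M]$ determines the assignment on $J$. List the hyperplane $\langle c,\theta\rangle=t$ for each $t$ in this range whose residues falsify a clause with all its variables in $J$.

Every clause has its variables in some $J$, and the number of sets $J$ is bounded. ■

**THEOREM 4.1.** *Assume SETH. Fix $n\ge5$, $0<\delta<1$ and $\varepsilon>0$. No algorithm decides (COV) in time*

$$O\big(m^{\,n-\omega(n)-\varepsilon}\big)$$

*for all boxes $D\subset\mathbb R^n$ and all unweighted $\delta$-spherical functions with $m$ pieces. This holds even for $\alpha=1$ and rational data with $O(\log m)$ bits. The same lower bound holds for solving (PCMP), even to an additive error $m^{-C}$, for a suitable $C=C(n,\delta)$.*

*Proof.* Put $h=n-\omega(n)$, so that $h\ge2$. We may assume $\varepsilon\le1$. Given $k$, choose $u\ge2hk/\varepsilon$ and apply Lemma 4.1.

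Apply Theorem 3.1, with $\delta/2$ in place of $\delta$, to the polynomials $(\langle c,\theta\rangle-t)^2$. For large $N$ we may take $T=M^5$. We obtain a function with $m=O(M^{1+k/u})$ pieces, where also $m=\Omega(M)$. If the formula is unsatisfiable, then $\max_DF<1-T^{-C}$. If it is satisfiable, then $\max_{D/2}F\ge1+T^{-C}$.

Replace $D$ by a rational box between $\frac12D$ and $D$. Round the matrices and centres to $O(\log T)$ bits, so that $F$ changes by less than $\frac12T^{-C}$ on $D$. The rounded function is unweighted and $\delta$-spherical, and (COV) holds for it with $\alpha=1$ exactly when the formula is unsatisfiable. The two cases are still separated by an inverse polynomial gap in $m$.

An algorithm as in the statement would thus solve $k$-SAT in time

$$N^{O(1)}\,2^{(1+k/u)(1-\varepsilon/h)N}\le N^{O(1)}\,2^{(1-\varepsilon/(2h))N}.$$

This includes the time for the reduction, since $h-\varepsilon\ge1$. The saving $\varepsilon/(2h)$ does not depend on $k$, contrary to SETH. ■

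*Remark.*

- We have $n-\omega(n)>\lceil n/2\rceil$ for all $n\ge12$. In these dimensions, under SETH, nearly spherical problems are strictly harder than spherical ones. For $n=55$, the exponent rises from at most $28$ to at least $45$.
- The constant $\delta$ is fixed, but the instances depend on $m$ and have features of polynomially small size. The theorem says nothing about approximation to a fixed accuracy.

## 5. CONCLUDING REMARKS

The tractability of spherical piecewise convex maximization rests on the Hessians having few degrees of freedom. Their closeness to one another does not suffice. Each degree of freedom, up to $n-1$ of them, adds one half to the exponent for local maxima, subject to rounding. Under SETH, closeness to the identity can lower the exponent of the global test below $n$ by at most about $\sqrt{2n}$.

Our count of local maxima is exact. For holes with unrestricted nearly spherical matrices, we have determined the exponent only up to $O(\sqrt n)$: it lies between $n-\omega(n)+1$ and $n$. For the running time, the conditional lower exponent $n-\omega(n)$ stands against the upper exponent $n+1$.

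The loss $\omega(n)$ arises because each application of Lemma 3.2 spends one extra dimension and gains only one flat variable. We do not know whether a loss of this order is necessary. Nor do we know whether nearly spherical ellipsoids can have polynomially more holes than balls in dimensions $4$ and $5$. In dimension $3$ they cannot, by [AEKS06].
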